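\documentclass[a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\sph}{\mathbb{S}^{d-1}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title[A staircase of exponents on the sphere]
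{A staircase of exponents in the spherical Logvinenko-Sereda-Kovrijkine inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We compare the $L^q$-norm of a polynomial of degree $N$ on $\sph$, $d\geq3$, with its norm on a set
that fills a proportion $\gamma$ of every cap of geodesic radius $\pi a$.
Dicke and Veseli\'c bounded the ratio by $(c/\gamma)^{2N+1/q}$ and left open how the exponent should depend on $a$.
We show that if $1/(2a)$ is not an integer and $N$ is a multiple of $k=\lceil 1/(2a)\rceil$,
then the best constant is $\gamma^{-N/k-1/q}$ up to logarithmic factors as $\gamma\to0$.
For other degrees the exponent lies between $\lfloor N/k\rfloor+1/q$ and $N/k+1/q$.
Uniformly in $a$, and again up to logarithmic factors, the inequality holds with the exponent $2aN+1/q$,
in which the coefficient $2$ cannot be lowered.
\end{abstract}
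\maketitle

\section{Introduction and results}

We ask how much the uncertainty relation for spherical polynomials improves when the sensor set is thick on a small scale.
We give an example that limits any such improvement, and then prove an inequality that essentially reaches this limit.

The question comes from Euclidean space.
Suppose that the Fourier transform of $g\in L^2(\RR^n)$ is supported in a ball of radius $\lambda$,
and that $S$ fills a proportion $\gamma$ of every ball of radius $\rho$.
Kovrijkine \cite{Kov00,Kov01} proved that
\begin{equation}\label{eq:kov}
 \norm{g}_{L^2(\RR^n)}\leq (C/\gamma)^{C(\rho\lambda+1)}\norm{g}_{L^2(S)}
\end{equation}
with $C=C(n)$. Here a smaller scale $\rho$ gives a smaller power of $1/\gamma$.

A \emph{spherical polynomial} of degree at most $N$ is the restriction to the unit sphere $\sph\subset\RR^d$
of a polynomial of degree at most $N$ with complex coefficients.
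We keep the normalization of \cite{DV}, in which the \emph{cap of radius} $a\in(0,1]$ around $x\in\sph$ is
\[
 K(x,a)=\{y\in\sph\colon \arccos(x\cdot y)\leq\pi a\}.
\]
Thus $a=1/2$ gives a hemisphere. For a sphere of radius $R$, replace $a$ by $a/R$.

\begin{definition}
Let $\gamma,a\in(0,1]$. A measurable set $S\subset\sph$ is \emph{$(\gamma,a)$-thick} if $|S\cap K|\geq\gamma|K|$
for every cap $K$ of radius $a$.
For $1\leq q\leq\infty$ and $N\in\NN$, let $\mathcal C_q(N,\gamma,a)$ be the least constant such that
\[
 \norm{f}_{L^q(\sph)}\leq \mathcal C_q(N,\gamma,a)\,\norm{f}_{L^q(S)}
\]
for all $(\gamma,a)$-thick sets $S$ and all spherical polynomials $f$ of degree at most $N$.
\end{definition}

The parameters $q,N,\gamma,a$ have these ranges throughout this section,
and $c_1,c_2,\dots$ are positive constants that depend on the dimension alone.

\begin{theorem}[Dicke, Veseli\'c \cite{DV}]\label{thm:DV}
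For $d\geq2$ one has $\mathcal C_q(N,\gamma,a)\leq(c_1/\gamma)^{2N+1/q}$.
\end{theorem}

Unlike \eqref{eq:kov}, this bound ignores the scale.
The problem of bringing $a$ into the exponent is raised in \cite[Section~3]{DV}.
Powers of a Chebyshev polynomial show what one can hope for at best.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $d\geq3$, $k=\lfloor 1/(2a)\rfloor+1$, and $\beta=\min\{1,2ak-1\}$. Then
\[
 \mathcal C_q(N,\gamma,a)\geq\Bigl(\frac{\beta^{d-1}}{c_2\gamma}\Bigr)^{\lfloor N/k\rfloor+1/q}.
\]
\end{theorem}

Our main result is the corresponding estimate from above.

\begin{theorem}[Upper bound]\label{thm:upper}
Let $d\geq3$, and let $k\geq1$ be an integer such that $\delta:=1-2a(k-1)>0$. Then
\[
 \mathcal C_q(N,\gamma,a)\leq \e\,\Bigl(\frac{L^{c_3}}{\gamma}\Bigr)^{N/k+1/q},
 \qquad\text{where}\quad L=\frac2\delta\log\frac{\e}{\gamma}.
\]
\end{theorem}

If $1/(2a)$ is not an integer, both theorems apply with the same $k$. This gives the following.

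\begin{corollary}[The staircase]\label{cor:stair}
Let $d\geq3$, $1/(2a)\notin\NN$, and $k=\lceil1/(2a)\rceil$. Then
\[
 \Bigl\lfloor\frac Nk\Bigr\rfloor+\frac1q
 \leq\liminf_{\gamma\to0}\frac{\log\mathcal C_q(N,\gamma,a)}{\log(1/\gamma)}
 \leq\limsup_{\gamma\to0}\frac{\log\mathcal C_q(N,\gamma,a)}{\log(1/\gamma)}
 \leq\frac Nk+\frac1q .
\]
In particular, the limit exists and equals $N/k+1/q$ whenever $k$ divides $N$.
\end{corollary}

The best coefficient of $N$ in the exponent is therefore a step function of the radius, the same for every $d\geq3$.
It equals $1$ for $\frac12<a\leq1$, then $\frac12$ for $\frac14<a<\frac12$, then $\frac13$ for $\frac16<a<\frac14$, and so on.
The least linear majorant of this function is $2a$, and with that coefficient the constants can be chosen independent of $a$.
Put
\[
 \ell_\gamma=2\log(\e/\gamma).
\]

\begin{corollary}\label{cor:uniform}
For $d\geq3$ and all $a\in(0,1]$,
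\[
 \mathcal C_q(N,\gamma,a)\leq \e\,\bigl(\ell_\gamma^{c_4}/\gamma\bigr)^{2aN+1/q}.
\]
This is false, for every choice of $c_4$, if $2aN$ is replaced by $caN$ with $c<2$.
\end{corollary}

\begin{remark}
Every $f\in\Ran P_{-\Delta}((-\infty,E])$ is a spherical polynomial of degree at most $\sqrt E$.
For $d\geq 3$ and $(\gamma,a)$-thick $S$ we thus obtain the spectral inequality
\[
 \norm{f}_{L^2(\sph)}\leq \e\,\bigl(\ell_\gamma^{c_4}/\gamma\bigr)^{2a\sqrt E+1/2}\norm{f}_{L^2(S)} .
\]
The spectral inequality in \cite{DV} is printed with the exponent $\sqrt E+1/2$,
although its derivation from Theorem~\ref{thm:DV} gives $2\sqrt E+1/2$.
\end{remark}

Since Corollary~\ref{cor:uniform} is uniform in $a$, we can pass to the flat limit.
This identifies the best coefficient of $\rho\lambda$ in \eqref{eq:kov}, up to logarithmic factors.
We use the Fourier transform with kernel $\e^{-iy\cdot\xi}$.

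\begin{corollary}\label{cor:euclid}
Let $n\geq2$ and $\rho,\lambda>0$. Let $S\subset\RR^n$ be measurable with $|S\cap B|\geq\gamma|B|$ for all balls $B$ of radius $\rho$.
If $g\in L^q(\RR^n)$ and $\hat g$ is supported in $\{|\xi|\leq\lambda\}$, then
\[
 \norm{g}_{L^q(\RR^n)}\leq \e\,\bigl(\ell_\gamma^{c_5}/\gamma\bigr)^{2\rho\lambda/\pi+1/q}\norm{g}_{L^q(S)} .
\]
The coefficient $2/\pi$ cannot be lowered.
\end{corollary}

Several earlier results concern related questions.
Marzo and Ortega-Cerd\`a \cite{MO} characterized the sequences of sets on $\sph$ for which the constant stays bounded as $N\to\infty$.
This corresponds to $a$ of order $1/N$.
Deleporte, Lagac\'e, and Rouveyrol \cite{DLR} proved spectral inequalities from thick sets on manifolds of bounded sectional curvature,
and Chen and Huang \cite{CH} extended the method of \cite{DV} to fractal sets.
On the circle, with $q=\infty$ and only the total measure of $S$ prescribed, the exact constant is due to Tikhonov and Yuditskii \cite{TY}.
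As far as we know, none of these works determines the exponent of $1/\gamma$ at a given scale.

The proof of Theorem~\ref{thm:upper} consists in finding one cap on which $|f|^{k/N}$ has sublevel sets
almost as small as those of a function with a simple zero.
There are three steps.
\begin{itemize}
\item We construct a polynomial $P$ of degree about $k-1$ such that $|P|\,|f|^{-k/N}$ is almost square integrable
near $\sph$ in the complexified sphere.
This is Bombieri's method \cite{Bom}. We choose a singular weight adapted to the quadric, since losing one degree would lose one step of the staircase.
\item We center the cap at a maximum point of $|P|$, and a lemma of M.~Riesz keeps $P$ away from zero on it.
This device underlies the polynomial plank theorems of Ortega-Moreno \cite{OM}, Zhao \cite{Zha}, and Glazyrin, Karasev, and Polyanskii \cite{GKP}.
Applied directly to $f$, it does not handle multiple zeros sharply, see \cite[Remark~1.13]{GKP}.
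\item We pass from complex to real sublevel sets.
For a single analytic function, the comparison of the real and complex integrability exponents is classical, see \cite{Sai}.
We need a version that is uniform in $N$, and prove it for plurisubharmonic functions by combining Demailly's approximation \cite{Dem92}
with the Yomdin-Gromov lemma in the form of Binyamini and Novikov \cite{BN}.
Other estimates for plurisubharmonic functions on real subspaces and submanifolds can be found in \cite{BJZ,Ber}.
\end{itemize}
The example behind Theorem~\ref{thm:lower} is a spherical counterpart of the powers of $(\sin x)/x$ used in \cite{Kov01}.

\section{Proofs}

From now on $n=d-1\geq2$. The letter $C$ denotes positive constants that depend only on $d$ and may change from one occurrence to the next,
and $A\asymp B$ means $A/C\leq B\leq CA$.
We write $\norm{\cdot}_\infty$ for the supremum norm on $\sph$, and $T_k$ for the Chebyshev polynomial with $T_k(\cos\theta)=\cos k\theta$.
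In $\CC^n$, the open ball and polydisc of radius $r$ around $0$ are $B_r$ and $D_r$, and Lebesgue measure is $\vol$.
The product $z\cdot w=\sum z_jw_j$ is complex bilinear, while $|z|$ is the Hermitian norm.

\subsection{The example and the proof of Theorem~\ref{thm:lower}}\label{ssec:example}

Let $m=\lfloor N/k\rfloor$, $0<\eta\leq1$, and
\[
 f(x)=T_k(x_1)^m,\qquad S=\{x\in\sph\colon|T_k(x_1)|\leq\eta\}.
\]
In terms of $\theta=\arccos x_1$, the set $S$ contains the $\eta/k$-neighborhoods of the parallels
$\theta=\theta_j:=(2j-1)\pi/(2k)$, $1\leq j\leq k$.
Every point of the sphere is within distance $\pi/(2k)$ of one of them.
Hence every cap $K$ of radius $a$ contains a geodesic ball of radius $r:=\beta/k\leq\pi a-\pi/(2k)$ centered at a point $y$ of such a parallel.

Start on this parallel within distance $r/2$ of $y$, and move at most $\eta r/2$ along a meridian.
All points reached in this way lie in $S\cap K$.
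Since $\sin\theta_j\geq1/k\geq r$, they form a set of measure at least $\eta r^n/C$.
Moreover $|K|\leq Ck^{-n}$, because $ak\leq3/2$.
So $S$ is $(\beta^n\eta/C_0,a)$-thick for some $C_0=C_0(d)\geq1$.

The set of $\theta\in[0,\pi]$ with $|\cos k\theta|\leq\eta$ has length $2\arcsin\eta$. Therefore $|S|\leq C\eta$.
The same formula shows that $|\cos k\theta|\geq1/2$ on a subset of $[\pi/6,5\pi/6]$ of length at least $\pi/3$. Consequently
\[
 \norm{f}_{L^q(S)}\leq\eta^m(C\eta)^{1/q},\qquad\norm{f}_{L^q(\sph)}\geq2^{-m}C^{-1/q}.
\]
If $\gamma\leq\beta^n/C_0$, the choice $\eta=C_0\gamma/\beta^n$ proves the theorem.
Otherwise it follows from $\mathcal C_q\geq1$, provided $c_2\geq C_0$. \qed

\subsection{The complexified sphere}

Let $X=\{z\in\CC^d\colon z\cdot z=1\}$, a Stein manifold of dimension $n$, and write $z=(z',z_d)$.
The form $\Omega=z_d^{-1}\mathrm dz_1\wedge\dots\wedge\mathrm dz_n$ extends to a holomorphic $n$-form on $X$ that has no zeros and is invariant under $SO(d)$.
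It defines the smooth positive measure $\mathrm d\mu=|z_d|^{-2}\,\mathrm{d}\!\vol(z')$. Note that
\begin{equation}\label{eq:tangent}
 1-z\cdot p=\tfrac12(z-p)\cdot(z-p)\qquad(z,p\in X).
\end{equation}

Every $z\in X$ has the form $x\cosh\tau+iy\sinh\tau$ with orthonormal $x,y\in\RR^d$ and $\tau\geq0$.
If $P$ has degree at most $m$, then $P(x\cos\theta+y\sin\theta)$ is a trigonometric polynomial of degree at most $m$.
Its modulus at $\theta=i\tau$ is at most $\e^{m\tau}\norm{P}_\infty$ by the maximum principle. Thus
\begin{equation}\label{eq:BW}
 |P(z)|\leq\min\bigl\{\e^{m|\im z|},(2|z|)^m\bigr\}\norm{P}_\infty\qquad(z\in X).
\end{equation}

We need charts of size $1/k$, where $k\geq1$ is an integer.
The inverse stereographic projection $\Phi(w)=(2w,1-w\cdot w)/(1+w\cdot w)$ maps a neighborhood of $0\in\CC^n$
biholomorphically onto a neighborhood of $e_d$ in $X$, and
\[
 1-\Phi(w)\cdot\Phi(\tilde w)=\frac{2(w-\tilde w)\cdot(w-\tilde w)}{(1+w\cdot w)(1+\tilde w\cdot\tilde w)} .
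\]
For $x\in\sph$ choose $U_x\in SO(d)$ with $U_xe_d=x$, and set $\Psi_x(w)=U_x\Phi(\kappa w/k)$ for $w\in B_8$.
Here $\kappa>0$ is a constant so small that
\begin{equation}\label{eq:chart}
\begin{gathered}
 |\Psi_x(w)-x|\leq\frac1{4k},\qquad k|\Psi_x(w)-\Psi_x(\tilde w)|\asymp|w-\tilde w|,\qquad\Psi_x^*\mu\asymp k^{-2n}\vol,\\
 k^2|1-\Psi_x(w)\cdot\Psi_x(\tilde w)|\asymp|(w-\tilde w)\cdot(w-\tilde w)|.
\end{gathered}
\end{equation}
On $B_8\cap\RR^n$ the map $\Psi_x$ is a chart of $\sph$ with Jacobian $\asymp k^{-n}$.

For localization we use powers of the Fej\'er kernel.

\begin{lemma}\label{lem:peak}
For every $\nu>0$ there is a polynomial $W_\nu$ in one variable, of degree at most $\nu$, such that $W_\nu(1)=1$, $0\leq W_\nu\leq1$ on $[-1,1]$, and
\[
 |W_\nu(z\cdot p)|\leq C(1+\nu|z-p|)^{-2n}\qquad\text{for all }z,p\in X\text{ with }|\im z|,|\im p|\leq\frac1{1+\nu}.
\]
\end{lemma}

\begin{proof}
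Let $j=\lfloor\nu/n\rfloor+1$, $F(s)=(1-T_j(s))/(j^2(1-s))$, and $W_\nu=F^n$.
The polynomial $F$ has degree $j-1$ and satisfies $0\leq F\leq F(1)=1$ on $[-1,1]$.
Applying \eqref{eq:BW} in $z$ and then in $p$, we see that $|F(z\cdot p)|$ and $|T_j(z\cdot p)|$ are at most $\e^2$.
This settles the case $|z-p|\leq4/(1+\nu)$. In the other case \eqref{eq:tangent} gives
\[
 |1-z\cdot p|\geq\tfrac12\bigl(|z-p|^2-2|\im(z-p)|^2\bigr)\geq\tfrac14|z-p|^2 .
\]
Hence $|F(z\cdot p)|\leq C(j|z-p|)^{-2}$, which suffices because $j\asymp1+\nu$.
\end{proof}

\subsection{An auxiliary polynomial of low degree}

We use two classical facts about plurisubharmonic functions.
The first is in \cite[Section~4.4]{Hor}.
The second is the H\"ormander-Demailly estimate \cite[Corollary~5.3]{Dem12}, applied to the $(n,1)$-form $\bar\partial\chi\wedge\Omega$.

\begin{lemma}\label{lem:hormander}
\textup{(a)} If $\psi<1$ is plurisubharmonic on $B_8$ and $\psi(0)=0$, then $\int_{B_4}\e^{-\psi}\dd\!\vol\leq C$.

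\textup{(b)} Let $\omega$ be a K\"ahler form on $X$, let $\varphi$ be plurisubharmonic on $X$ with $i\partial\bar\partial\varphi\geq\omega$,
and let $\chi\in C_c^\infty(X)$. If $I=\int_X|\bar\partial\chi|_\omega^2\,\e^{-\varphi}\dd\mu$ is finite,
then there is a function $h$ with $\bar\partial h=\bar\partial\chi$ and $\int_X|h|^2\e^{-\varphi}\dd\mu\leq CI$.
\end{lemma}

\begin{proposition}\label{prop:aux}
Let $k\geq1$ be an integer, $0<\nu\leq k$, and $0<\eps\leq1/4$.
Let $f$ be a polynomial of degree at most $N$, where $N>0$ is real, with $\norm{f}_\infty=1$. Put $u=\frac kN\log|f|$.
Then there is a polynomial $P$ of degree at most $k-1+\nu$ such that $\norm{P}_\infty=1$ and
\begin{equation}\label{eq:aux}
 \int_{\{z\in X\colon|\im z|\leq1/(2k)\}}|P|^2\e^{-(2-4\eps)u}\dd\mu\leq C\eps^{-2}(k/\nu)^{4n}k^{-2n}.
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:BW},
\begin{equation}\label{eq:u}
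 u(z)\leq k|\im z|\quad\text{and}\quad u(z)\leq k\log(2|z|)\qquad(z\in X).
\end{equation}
Choose $x\in\sph$ with $u(x)=0$ and write $\Psi=\Psi_x$.
Then $u\circ\Psi\leq1/4$, so Lemma~\ref{lem:hormander}(a) gives
\begin{equation}\label{eq:local}
 \int_{\Psi(B_4)}\e^{-(2-4\eps)u}\dd\mu\leq Ck^{-2n}.
\end{equation}

\emph{Step 1: the weight.} For $p\in\Psi(B_1)$ define $\varphi_p$ on $X$ by
\begin{equation}\label{eq:weight}
 \e^{\varphi_p(z)}=\e^{(2-4\eps)u(z)}\,\bigl|k^2(1-z\cdot p)\bigr|^{2-2\eps}\,\bigl(k|z-p|\bigr)^{2n-4+4\eps}\,\bigl(1+k^2|z-x|^2\bigr)^{\eps}.
\end{equation}
All exponents are positive since $n\geq2$. Hence $\varphi_p$ is plurisubharmonic and
\[
 i\partial\bar\partial\varphi_p\geq\omega:=\eps\,i\partial\bar\partial\log(1+k^2|z-x|^2).
\]
The function $1-z\cdot p$ vanishes to second order at $p$ but grows only linearly, and we use both properties.
By \eqref{eq:tangent}, the product of the two middle factors in \eqref{eq:weight} is at most $(k|z-p|)^{2n}$. Thus
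\begin{equation}\label{eq:near}
 \e^{\varphi_p(z)}\leq C\e^{(2-4\eps)u(z)}(k|z-p|)^{2n}(1+k|z-p|)^2 .
\end{equation}
At infinity the four factors have total order of growth at most
\[
 (2-4\eps)k+(2-2\eps)+(2n-4+4\eps)+2\eps\leq2(k+n-1).
\]
Therefore
\begin{equation}\label{eq:far}
 \sup_{z\in X}\,\e^{\varphi_p(z)}(1+|z|^2)^{-(k+n-1)}<\infty .
\end{equation}

\emph{Step 2: the $\bar\partial$-equation.}
Fix $\chi_0\in C_c^\infty(B_3)$ with $\chi_0=1$ on $B_2$, and let $\chi=\chi_0\circ\Psi^{-1}$, extended by zero.
On $\Psi(B_3)$ we have $\omega\geq C^{-1}\eps k^2\,i\partial\bar\partial|z|^2$, so $|\bar\partial\chi|^2_\omega\leq C/\eps$.
For $p=\Psi(\tilde w)$ with $\tilde w\in B_1$ and $z=\Psi(w)$ with $w\in B_3\setminus B_2$, the relations \eqref{eq:chart} give
\[
 \e^{-\varphi_p(z)}\leq C\e^{-(2-4\eps)u(z)}\,|(w-\tilde w)\cdot(w-\tilde w)|^{-2+2\eps}.
\]
The function $\zeta\mapsto\zeta\cdot\zeta$ has no critical point in the shell $1\leq|\zeta|\leq4$.
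Using it as a local coordinate, we find
\[
 \int_{1\leq|\zeta|\leq4}|\zeta\cdot\zeta|^{-2+2\eps}\dd\!\vol(\zeta)\leq C/\eps .
\]
By Fubini's theorem and \eqref{eq:local}, the mean of $\int_X|\bar\partial\chi|^2_\omega\e^{-\varphi_p}\dd\mu$ over $\tilde w\in B_1$
is at most $C\eps^{-2}k^{-2n}$. Fix a point $p$ for which the integral obeys this bound.
Lemma~\ref{lem:hormander}(b) yields $h$ such that $P_0:=\chi-h$ is holomorphic on $X$ and
\begin{equation}\label{eq:h}
 \int_X|h|^2\e^{-\varphi_p}\dd\mu\leq C\eps^{-2}k^{-2n}.
\end{equation}
Near $p$ the function $h=1-P_0$ is continuous, while $\e^{-\varphi_p}$ is not integrable there, by \eqref{eq:near}.
Hence $h(p)=0$, that is, $P_0(p)=1$.
From \eqref{eq:local}, \eqref{eq:near}, and \eqref{eq:h} we also get
\begin{equation}\label{eq:P0}
 \int_X|P_0|^2\e^{-(2-4\eps)u}(1+k|z-p|)^{-2n-2}\dd\mu\leq C\eps^{-2}k^{-2n}.
\end{equation}

\emph{Step 3: the degree.}
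Split $P_0$ into its even and odd parts in $z_d$, so that $P_0(z)=F_0(z')+z_dF_1(z')$.
Since $z_d$ is a local coordinate on $X$ along $\{z_d=0\}$, the functions $F_0,F_1$ are locally bounded,
and hence entire on $\CC^n$ by Riemann's extension theorem.
By \eqref{eq:far} and \eqref{eq:h}, the function $|P_0|^2(1+|z|^2)^{-(k+n-1)}$ is $\mu$-integrable.
Adding the contributions of the sheets $\pm z_d$ and using $|z_d|^2\leq1+|z'|^2$, we obtain
\[
 \int_{\CC^n}\Bigl(\frac{|F_0(z')|^2}{(1+|z'|^2)^{k+n}}+\frac{|F_1(z')|^2}{(1+|z'|^2)^{k+n-1}}\Bigr)\dd\!\vol(z')<\infty .
\]
Monomials are orthogonal on spheres around $0$, and a monomial of degree $j$ is square integrable against $(1+|z'|^2)^{-s}$ only if $j<s-n$.
So $F_0$ and $F_1$ are polynomials of degree at most $k-1$ and $k-2$, respectively, with $F_1=0$ if $k=1$.
Thus $P_0$ is a polynomial of degree at most $k-1$.

\emph{Step 4: localization.}
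Let $P(z)=P_0(z)W_\nu(z\cdot p)$. Since $1/(2k)\leq1/(1+\nu)$, Lemma~\ref{lem:peak} gives
\[
 |W_\nu(z\cdot p)|^2\leq C(k/\nu)^{4n}(1+k|z-p|)^{-2n-2}\qquad\text{for }|\im z|\leq1/(2k).
\]
So \eqref{eq:aux} follows from \eqref{eq:P0}.
Finally, $P(p)=1$, $|\im p|\leq1/(4k)$, and $\deg P\leq2k$, whence $\norm{P}_\infty\geq\e^{-1/2}$ by \eqref{eq:BW}.
Dividing $P$ by $\norm{P}_\infty$ completes the proof.
\end{proof}

\subsection{Real and complex sublevel sets}

The next result says that, up to logarithms, the volume of a complex sublevel set is at least the square of the measure of the real one.
Let $Q=[0,1]^n\subset\RR^n$.

\begin{proposition}\label{prop:realcomplex}
Let $v\leq0$ be plurisubharmonic on $D_6$, with $\e^v$ continuous. Then, for all $t\geq1$,
\[
 |\{x\in Q\colon v(x)\leq-t\}|^2\leq Ct^C\bigl(\vol\{z\in D_6\colon v(z)\leq-t+C\}+\e^{-2t}\bigr).
\]
\end{proposition}

The proof relies on two known results.
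Part (a) below is the lower bound in \cite[Proposition~3.1]{Dem92}, a consequence of the Ohsawa-Takegoshi theorem.
Part (b) is a case of \cite[Theorem~1]{BN}.

\begin{lemma}\label{lem:tools}
\textup{(a)} Let $\psi$ be plurisubharmonic on $D_6$, and let $(\sigma_j)$ be an orthonormal basis of the space of holomorphic functions in $L^2(D_6,\e^{-2\psi}\vol)$.
Then $\sum_j|\sigma_j|^2$ converges locally uniformly and is at least $\e^{2\psi}/C$.

\textup{(b)} Let $Y\subset[0,1]^{n+2}$ be a semialgebraic set of dimension $n$, defined by polynomial conditions whose degrees have sum at most $b\geq1$, and let $l\geq1$ be an integer.
Then $Y$ is covered by the images of at most $Cb^Cl^n$ maps $\phi\colon(0,1)^n\to Y$ of class $C^l$
whose components satisfy $|\partial^\alpha\phi_j|\leq\alpha!$ for $|\alpha|\leq l$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:realcomplex}]
Replacing $v$ by $\max\{v,-t\}$ changes neither set, so we may assume that $v$ is continuous and $-t\leq v\leq0$.
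Let $A=\{x\in Q\colon v(x)\leq-t\}$. We may also assume $|A|\geq\e^{-t}$.

\emph{Step 1: $v$ is small on tiny polydiscs around half of $A$.}
Let $0<r\leq1/2$, and let $h$ be continuous and subharmonic on the disc $|\zeta|<5$, with $-t\leq h\leq0$.
By Jensen's formula, its Riesz measure $m_h$ has mass at most $Ct$ in $|\xi|<3$.
The Poisson-Jensen formula then gives
\[
 h(\zeta)=H(\zeta)+\int_{|\xi|<3}\log|\zeta-\xi|\dd m_h(\xi),\qquad|\nabla H|\leq Ct\ \text{ on }|\zeta|\leq2 .
\]
Since $\log(1+s)\leq\sqrt s$, it follows that
\begin{equation}\label{eq:onedim}
 \int_0^1\Bigl(\max_{|\zeta|\leq r}h(x+\zeta)-h(x)\Bigr)\dd x
 \leq Ctr+\int_{|\xi|<3}\int_0^1\frac{\sqrt r}{\sqrt{|x-\xi|}}\dd x\dd m_h(\xi)\leq Ct\sqrt r .
\end{equation}
For $0\leq j\leq n$, let $v_j(z)$ be the maximum of $v(z+\zeta)$ over all $\zeta$ with $|\zeta_1|,\dots,|\zeta_j|\leq r$ and $\zeta_{j+1}=\dots=\zeta_n=0$.
Each $v_j$ is continuous and plurisubharmonic on $D_5$, with values in $[-t,0]$.
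Apply \eqref{eq:onedim} to $v_{j-1}$ in the $j$th variable, integrate in the other variables, and sum over $j$.
This gives $\int_Q(v_n-v)\leq Ct\sqrt r$.
Choose $r$ such that this bound is at most $\e^{-t}/2$ and $\log(1/r)\leq Ct$.
Then the set $A_1=\{x\in A\colon v_n(x)\leq-t+1\}$ has measure at least $|A|/2$.

\emph{Step 2: reduction to one holomorphic function.}
Take $\psi=tv$ in Lemma~\ref{lem:tools}(a) and let $\Sigma=\sum_j|\sigma_j|^2$.
Recall that $\Sigma(z)$ is the squared norm of evaluation at $z$.
The mean value inequality on polydiscs of radius $1$ and $r$ therefore yields
\[
 \Sigma\leq1\ \text{ on }D_5,\qquad\Sigma\leq r^{-2n}\e^{2tv_n}\leq\e^{-2t^2+Ct}\ \text{ on }A_1 .
\]
Choose a partial sum $\Sigma_J=\sum_{j\leq J}|\sigma_j|^2$ with $\Sigma_J\geq\Sigma/2\geq\e^{2tv}/C$ on $D_4$.
Let $g=\sum_{j\leq J}\xi_j\sigma_j$, where the $\xi_j$ are independent standard complex Gaussian variables.
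For $z\in D_4$ the variable $|g(z)|^2/\Sigma_J(z)$ is exponential with mean $1$.
Hence the set $Z=\{z\in D_4\colon|g(z)|^2<\e^{-2t}\Sigma_J(z)\}$ has expected volume at most $C\e^{-2t}$.

By Markov's inequality, there is a realization for which each of $\int_{D_5}|g|^2$, $\int_{A_1}|g|^2$, and $\vol Z$
is at most four times its expectation. Fix it.
Then $\vol Z\leq C\e^{-2t}$, and there is $A_2\subset A_1$ with $|A_2|\geq|A|/4$ such that
\begin{equation}\label{eq:g}
 |g|\leq C\ \text{ on }D_4,\qquad|g|\leq s:=\e^{-t^2+Ct}\ \text{ on }A_2,\qquad|g|\geq\e^{tv-Ct}\ \text{ on }D_4\setminus Z .
\end{equation}
By Cauchy's estimates, a Taylor polynomial $G$ of $g$ of degree at most $Ct^2$ satisfies $|g-G|\leq\e^{-t^2}\leq s$ on $D_2$.
In particular, $|G|\leq C$ on $D_2$.

\emph{Step 3: complexification of a real chart.}
Consider
\[
 Y=\bigl\{(x,y)\in Q\times[0,1]^2\colon G(x)=2s(2y_1-1)+2is(2y_2-1)\bigr\}.
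\]
This is a graph over a subset of $Q$ containing $A_2$, so it has dimension $n$.
Apply Lemma~\ref{lem:tools}(b) with $l=\lceil t^2\rceil$, and write $\tilde\phi=(\phi_1,\dots,\phi_n)$ for each of the resulting maps.
There are at most $Ct^C$ of them, and the images of the $\tilde\phi$ cover $A_2$.
By the area formula, there are a map $\phi$ and a point $w\in(0,1)^n$ with
\begin{equation}\label{eq:jac}
 |\det\mathrm D\tilde\phi(w)|\geq|A|/(Ct^C).
\end{equation}
Define the polynomial map
\[
 \Theta\colon\CC^n\to\CC^n,\qquad\Theta(\zeta)=\sum_{|\alpha|\leq l}\frac{\partial^\alpha\tilde\phi(w)}{\alpha!}\,\zeta^\alpha,
\]
and let $\eta=1/(4n)$. On $D_\eta$ the components of $\Theta$ are bounded by $(1-\eta)^{-n}\leq4/3$.
So $\Theta(D_\eta)\subset D_2$, and $|G\circ\Theta|\leq C$ on $D_\eta$.

Up to order $l$, the Taylor coefficients of $G\circ\Theta$ at $0$ are those of
\[
 G\circ\tilde\phi=2s(2\phi_{n+1}-1)+2is(2\phi_{n+2}-1)
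\]
at $w$. They therefore have modulus at most $6s$.
For $j>l$, Cauchy's estimates bound the homogeneous part of degree $j$ of $G\circ\Theta$ by $C3^{-j}$ on $D_{\eta/3}$.
Altogether, $|G\circ\Theta|\leq8s+C3^{-l}\leq Cs$ on $D_{\eta/3}$.
Thus $|g|\leq Cs$ on $U:=\Theta(D_{\eta/3})$, and \eqref{eq:g} shows that
\[
 v\leq-t+C\quad\text{on }U\setminus Z .
\]
By B\'ezout's theorem, every point has at most $l^n$ preimages under $\Theta$ at which $\det\mathrm D\Theta\neq0$.
The area formula, the mean value inequality, and \eqref{eq:jac} now give
\[
 \vol U\geq l^{-n}\int_{D_{\eta/3}}|\det\mathrm D\Theta|^2\dd\!\vol\geq\frac{|\det\mathrm D\Theta(0)|^2}{Cl^n}\geq\frac{|A|^2}{Ct^C}.
\]
Since $\vol Z\leq C\e^{-2t}$, the proposition follows.
\end{proof}

\subsection{The choice of a cap and the proof of Theorem~\ref{thm:upper}}

Let $a,k,\delta$ be as in the theorem. Then $ak=a(k-1)+a\leq3/2$.
If $ak<1/4$, we replace $k$ by the larger integer $\lceil1/(4a)\rceil$.
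The new value of $\delta$ exceeds $1/2$, so the new value of $L$ is at most $2L\leq L^2$.
It therefore suffices to treat the case
\begin{equation}\label{eq:ak}
 1/4\leq ak\leq3/2 .
\end{equation}

\begin{proposition}\label{prop:cap}
Assume \eqref{eq:ak} and $\delta=1-2a(k-1)>0$.
Let $f$ be a polynomial of degree at most $N$, where $N>0$ is real, with $\norm{f}_\infty=1$.
For every $t\geq1$ there is a cap $K$ of radius $a$ such that
\begin{equation}\label{eq:cap}
 \bigl|\{x\in K\colon|f(x)|\leq\e^{-tN/k}\}\bigr|\leq C(t/\delta)^C\e^{-t}\,|K| .
\end{equation}
\end{proposition}

\begin{proof}
Let $\eps=1/(4t)$ and $\nu=\delta/(4a)$, so that $1\leq k/\nu\leq6/\delta$.
Let $u$ and $P$ be as in Proposition~\ref{prop:aux}. The degree $m$ of $P$ satisfies $m\leq2k$ and
\[
 2am\leq2a(k-1)+2a\nu=1-\delta/2 .
\]
After multiplying $P$ by a unimodular constant, we have $P(x_0)=1$ for some $x_0\in\sph$. Put $K=K(x_0,a)$.

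The lemma of M.~Riesz states that a real trigonometric polynomial $T$ of degree at most $m$ with $|T|\leq T(0)=1$
satisfies $T(\theta)\geq\cos m\theta$ whenever $m|\theta|\leq\pi$; see \cite{Rie} or the proof of \cite[Lemma~2.1]{GKP}.
Applied to $\re P$ on the great circles through $x_0$, it gives
\[
 |P(x)|\geq\cos(\pi am)\geq\sin(\pi\delta/4)\geq\delta/2\qquad(x\in K).
\]

Fix $x\in K$. By \eqref{eq:BW} we have $|P\circ\Psi_x|\leq\e^{1/2}$ on $B_8$.
The Schwarz lemma gives $|P(\Psi_x(w))-P(x)|\leq|w|/2$, and so $|P\circ\Psi_x|\geq\delta/4$ on $B_{\delta/2}$.
Let $w_0$ be the center of $Q$, and define on $D_6$
\[
 \Gamma_x(w)=\Psi_x\Bigl(\frac{\delta(w-w_0)}{14\sqrt n}\Bigr),\qquad v=u\circ\Gamma_x-1 .
\]
Then $\Gamma_x(D_6)\subset\Psi_x(B_{\delta/2})$, and $v\leq0$ by \eqref{eq:u}.
From \eqref{eq:aux} and \eqref{eq:chart} we obtain
\[
 \int_{D_6}\e^{-(2-1/t)v}\dd\!\vol\leq Ct^2\delta^{-C}.
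\]
By Markov's inequality, the complex sublevel set in Proposition~\ref{prop:realcomplex} has volume at most $Ct^2\delta^{-C}\e^{-2t}$.
That proposition now yields
\[
 |\{y\in\Gamma_x(Q)\colon u(y)\leq-t\}|\leq Ck^{-n}|\{w\in Q\colon v(w)\leq-t\}|\leq C(t/\delta)^C\e^{-t}k^{-n}.
\]
The set $\Gamma_x(Q)\subset\sph$ contains the geodesic ball of radius $\delta/(Ck)$ around $x$.
By \eqref{eq:ak}, the cap $K$ is covered by $C\delta^{-n}$ such balls with centers in $K$, and $|K|\asymp k^{-n}$.
Summing over them proves \eqref{eq:cap}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Define $t$ by $\e^t=L^b/\gamma$, where $b\geq2$. Since $L\geq2$, we have $1\leq t\leq(1+b)L$, and also $1/\delta\leq L$.
We can therefore fix $b=b(d)$ so large that the right-hand side of \eqref{eq:cap} is at most $\gamma|K|/2$.

Let $S$ be $(\gamma,a)$-thick, and let $F$ be a spherical polynomial of degree at most $M$, where $M>0$.
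By Proposition~\ref{prop:cap}, we have $|F|\geq\e^{-tM/k}\norm{F}_\infty$ on a subset of $S$ of measure at least $\gamma|K|/2\geq\gamma k^{-n}/C$.
This proves the theorem for $q=\infty$. For $q<\infty$ it gives
\begin{equation}\label{eq:supLq}
 \norm{F}_\infty^q\leq\e^{qtM/k}\,\frac{Ck^n}{\gamma}\int_S|F|^q .
\end{equation}
Let $f$ have degree at most $N$, and put $\nu=k/t$.
For $x\in\sph$, apply \eqref{eq:supLq} to $F(y)=f(y)W_\nu(x\cdot y)$ with $M=N+\nu$.
Since $F(x)=f(x)$ and $0\leq W_\nu\leq1$, we get
\[
 |f(x)|^q\leq\e^q\,\e^{qtN/k}\,\frac{Ck^n}{\gamma}\int_S|f(y)|^q\,W_\nu(x\cdot y)\dd y .
\]
Lemma~\ref{lem:peak} implies $\int_{\sph}W_\nu(x\cdot y)\dd x\leq C\nu^{-n}$. Integrating in $x$, we arrive at
\[
 \norm{f}_{L^q(\sph)}\leq\e\,\Bigl(\frac{L^b}{\gamma}\Bigr)^{N/k}\Bigl(\frac{Ct^n}{\gamma}\Bigr)^{1/q}\norm{f}_{L^q(S)} .
\]
It remains to choose $c_3\geq b$ so large that $C((1+b)L)^n\leq L^{c_3}$ for all $L\geq2$.
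\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:uniform} and~\ref{cor:euclid}}

\begin{proof}[Proof of Corollary~\ref{cor:uniform}]
Write $\ell=\ell_\gamma\geq2$ and use Theorem~\ref{thm:upper} with $k=\lceil(1-1/\ell)/(2a)\rceil$.
Then $\delta>1/\ell$, so $L\leq\ell^2$, and $1/k\leq2a(1+2/\ell)$. Since $\gamma^{-2/\ell}\leq\e\leq\ell^2$, we have
\[
 \bigl(L^{c_3}/\gamma\bigr)^{1+2/\ell}\leq\ell^{4c_3+2}/\gamma .
\]
The bound follows with $c_4=4c_3+2$.
Given $c<2$, choose $a\in(1/2,1]$ with $ca<1$.
By Corollary~\ref{cor:stair}, the exponent at this radius is $N+1/q>caN+1/q$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:euclid}]
Fix a Schwartz function $h$ with $|h|\leq h(0)=1$ whose Fourier transform is supported in the unit ball.
The function $g(y)h(\eps y)$ is a Schwartz function with spectrum in $\{|\xi|\leq\lambda+\eps\}$, and it tends to $g$ pointwise as $\eps\to0$.
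So we may assume that $g$ is a Schwartz function.

Fix $\vartheta\in(1,2^{1/n})$, let $R$ be large, and put $N=\lceil\vartheta\lambda R\rceil$ and $a=\vartheta\rho/(\pi R)$.
On the ellipse with foci $\pm1$ and semi-axes $\cosh\tau$, $\sinh\tau$, the function $s\mapsto\e^{i\lambda Rs}$ is bounded by $\e^{\lambda R\sinh\tau}$.
Its Chebyshev expansion on $[-1,1]$, truncated at degree $N$, therefore has error $O(\e^{\lambda R\sinh\tau-N\tau})$.
For a fixed small $\tau>0$ this is exponentially small in $R$.
Substitute $s=x'\cdot\xi/\lambda$ and use Fourier inversion.
We obtain a polynomial $f_R$ of degree at most $N$ such that $f_R(x)-g(Rx')$ is exponentially small, uniformly in $x=(x',x_{n+1})\in\mathbb S^n$. Set
\[
 S_R=\{x\in\mathbb S^n\colon Rx'\in S\ \text{ or }\ |x'|\geq R^{-1/2}\}.
\]
A cap of radius $a$ that is not contained in $S_R$ lies within distance $O(R^{-1/2})$ of one of the two poles.
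There the projection $x\mapsto x'$ distorts distances by a factor $1+o(1)$.
Hence $S_R$ is $(\gamma/2,a)$-thick for large $R$. By the rapid decay of $g$,
\[
 R^{n/q}\norm{f_R}_{L^q(\mathbb S^n)}\to2^{1/q}\norm{g}_{L^q(\RR^n)},\qquad
 R^{n/q}\norm{f_R}_{L^q(S_R)}\to2^{1/q}\norm{g}_{L^q(S)}
\]
as $R\to\infty$, while $2aN\to2\vartheta^2\rho\lambda/\pi$.
Apply Corollary~\ref{cor:uniform}, let $R\to\infty$, and then let $\vartheta\to1$.
This proves the inequality, because $2\ell_{\gamma/2}^{c_4}\leq\ell_\gamma^{c_5}$ for $c_5=2c_4+1$.

For the last assertion, let $m<2\rho\lambda/\pi$ be a positive integer.
Choose $b>\pi/(2\rho)$ and $\eps>0$ with $mb+\eps\leq\lambda$, and put
\[
 g(y)=\cos^m(by_1)\,h(\eps y),\qquad S=\{y\colon|\cos(by_1)|\leq\eta\}.
\]
As $\eta\to0$, the set $S$ satisfies the hypothesis with $\gamma$ of order $\eta$, and $\norm{g}_{L^q(S)}=O(\eta^{m+1/q})$.
So the exponent must be at least $m+1/q$. Since $2\rho\lambda/\pi$ can be arbitrarily close to $m$, the coefficient $2/\pi$ cannot be lowered.
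\end{proof}

\section{Discussion of the restrictions}

The assumption $d\geq3$ is used for the plurisubharmonicity of the weight \eqref{eq:weight}, and it cannot be dropped.
On the circle, take $a=1$, $f=(1-x_1)^N$, and let $S$ be the arc of length $2\pi\gamma$ centered at $e_1$.
The ratio of the norms is then of order $\gamma^{-2N-1/q}$ as $\gamma\to0$.
So when only the total measure of $S$ is prescribed, the exponent in Theorem~\ref{thm:DV} is optimal for $d=2$,
whereas by Corollary~\ref{cor:stair} it drops to $N+1/q$ for every $d\geq3$.

At a jump $a=1/(2j)$ of the staircase, our theorems place the exponent between $\lfloor N/(j+1)\rfloor+1/q$ and $N/j+1/q$.
For $j=1$ the upper value is correct.
Indeed, the band $\{|x_1|\leq\eta\}$ is symmetric under $x\mapsto-x$, so every hemisphere contains half of it,
and the computation in Subsection~\ref{ssec:example} applies with $k=1$.
For $j\geq2$ the same example loses density, because some caps are only tangent to the zero set of $T_j(x_1)$.
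We have not determined the exponent at these radii.

We also leave open the exact exponent when $k$ does not divide $N$, where Corollary~\ref{cor:stair} leaves a gap of less than one,
and whether the factor $\log(\e/\gamma)$ in Theorem~\ref{thm:upper} can be removed.

\begin{thebibliography}{DLR26}

\bibitem[BJZ05]{BJZ} S.~Benelkourchi, B.~Jennane, and A.~Zeriahi,
\emph{Polya's inequalities, global uniform integrability and the size of plurisubharmonic lemniscates},
Ark. Mat. 43 (2005), 85--112.

\bibitem[Ber22]{Ber} B.~Berndtsson,
\emph{Plurisubharmonic functions and real submanifolds of $\CC^n$}, arXiv:2210.00530.

\bibitem[BN19]{BN} G.~Binyamini and D.~Novikov,
\emph{Complex cellular structures}, Ann. of Math. (2) 190 (2019), 145--248.

\bibitem[Bom70]{Bom} E.~Bombieri,
\emph{Algebraic values of meromorphic maps}, Invent. Math. 10 (1970), 267--287.

\bibitem[CH26]{CH} X.~Chen and S.~Huang,
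\emph{Fractal Remez inequality on the sphere and observability of the heat equation}, arXiv:2607.26904.

\bibitem[DLR26]{DLR} A.~Deleporte, J.~Lagac\'e, and M.~Rouveyrol,
\emph{Metric-uniform spectral inequality for the Laplacian on manifolds with bounded sectional curvature}, arXiv:2601.16176.

\bibitem[Dem92]{Dem92} J.-P.~Demailly,
\emph{Regularization of closed positive currents and intersection theory}, J. Algebraic Geom. 1 (1992), 361--409.

\bibitem[Dem12]{Dem12} J.-P.~Demailly,
\emph{Analytic Methods in Algebraic Geometry}, International Press, 2012.

\bibitem[DV22]{DV} A.~Dicke and I.~Veseli\'c,
\emph{Spherical Logvinenko-Sereda-Kovrijkine type inequality and null-controllability of the heat equation on the sphere}, arXiv:2207.01369.

\bibitem[GKP21]{GKP} A.~Glazyrin, R.~Karasev, and A.~Polyanskii,
\emph{Covering by planks and avoiding zeros of polynomials}, arXiv:2112.05382.

\bibitem[H\"or90]{Hor} L.~H\"ormander,
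\emph{An Introduction to Complex Analysis in Several Variables}, 3rd ed., North-Holland, 1990.

\bibitem[Kov00]{Kov00} O.~Kovrijkine,
\emph{Some estimates of Fourier transforms}, Ph.D. thesis, California Institute of Technology, 2000.

\bibitem[Kov01]{Kov01} O.~Kovrijkine,
\emph{Some results related to the Logvinenko-Sereda theorem}, Proc. Amer. Math. Soc. 129 (2001), 3037--3047.

\bibitem[MO08]{MO} J.~Marzo and J.~Ortega-Cerd\`a,
\emph{Equivalent norms for polynomials on the sphere}, Int. Math. Res. Not. IMRN 2008, Art. ID rnm154.

\bibitem[OM21]{OM} O.~Ortega-Moreno,
\emph{An optimal plank theorem}, Proc. Amer. Math. Soc. 149 (2021), 1225--1237.

\bibitem[Rie14]{Rie} M.~Riesz,
\emph{Eine trigonometrische Interpolationsformel und einige Ungleichungen f\"ur Polynome},
Jahresber. Deutsch. Math.-Verein. 23 (1914), 354--368.

\bibitem[Sai07]{Sai} M.~Saito,
\emph{On real log canonical thresholds}, arXiv:0707.2308.

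\bibitem[TY18]{TY} S.~Tikhonov and P.~Yuditskii,
\emph{Sharp Remez inequality}, arXiv:1809.09726.

\bibitem[Zha22]{Zha} Y.~Zhao,
\emph{Exploring a planet, revisited}, Amer. Math. Monthly 129 (2022), 678--680.

\end{thebibliography}

\end{document}
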